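# How Many Actions Must iLAO\*-Style Search Insert?

Claude

*Autonomous unpublished manuscript*

## Abstract

CG-iLAO\* (Schmalz and Trevizan, 2026) solves Stochastic Shortest Path problems (SSPs) while inserting only some of the applicable actions into its partial SSP. We bound how far this saving can be improved in the worst case. Suppose that each state has at most $b$ actions, the search tolerance is $\epsilon$, and the heuristic is monotonic with error at most $K\epsilon$. Consider online algorithms that keep an $\epsilon$-greedy candidate policy and expand exactly its fringe in each iteration. For polynomially many states in $b$ and $\ln^2 b\le K\le b^{0.99}$, the best such algorithm inserts
$$(1+o(1))\,K\ln(b/K)$$
actions per expanded state, in expectation on its worst instance. We prove the lower bound and give a randomised algorithm that attains it.

Two further lower bounds hold even if the SSP is known in advance. One probabilistic action can force exact best-first search to insert every action, however small the positive heuristic error. Algorithms that expand whole fringes and certify their answer cannot guarantee any constant-factor saving over iLAO\*. Finally, we give SSPs of unbounded size on which iLAO\* expands three states and CG-iLAO\* with greedy expansions expands all of them.

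## 1 Introduction

In a Stochastic Shortest Path problem (SSP), an agent must reach a goal at minimum expected cost using actions with random outcomes (Bertsekas and Tsitsiklis, 1991). Heuristic-search algorithms such as iLAO\* (Hansen and Zilberstein, 2001) solve a growing subproblem, the partial SSP. Whenever iLAO\* expands a state, it inserts all of that state's actions, and later backups keep re-evaluating them.

Schmalz and Trevizan (2024, 2026) treat actions as constraints of a linear program and insert them on demand. Their algorithm CG-iLAO\* often keeps about 40% of iLAO\*'s actions. They present it as the probabilistic counterpart of Partial Expansion A\* (PEA\*; Yoshizumi et al., 2000), and conjecture that weak heuristics explain the benchmarks where little is saved. Their one guarantee on size assumes a perfect heuristic, in which case one action per state suffices. We ask what can be guaranteed with an imperfect heuristic, by CG-iLAO\* or by an improved version of it.

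On deterministic problems with a monotonic heuristic, best-first search needs only a constant number of actions per state, because its candidate plans form a tree. To see what changes with probabilities, let one action lead at random to states $u_1,\dots,u_b$, each of which can move to any of $x_1,\dots,x_b$. Suppose that $x_1$ looks best until it is expanded, then $x_2$ does, and so on. Each expansion then changes the best action at all the $u_i$, so $b$ expansions bring in $b^2$ actions.

We study algorithms that follow one or both of two rules. An algorithm is *$\epsilon$-greedy* if it expands only fringe states of policies that are greedy up to $\epsilon$. It is *sweeping* if each iteration expands the whole fringe of its candidate policy. With at most $b$ actions per state and a monotonic heuristic of error at most $K\epsilon$, we show the following.

1. **Greedy algorithms.** Every $\epsilon$-greedy algorithm can be forced to insert all actions once $K\ge 5(b+4)$. For $\epsilon=0$, any positive heuristic error suffices (Theorem 1).
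2. **Sweeping algorithms.** Every sweeping algorithm that certifies its answer to accuracy $O(\epsilon)$ can be forced to insert a $1-O(1/b)$ fraction of iLAO\*'s total, already with $K=O(1)$. This allows arbitrary candidate policies, separation oracles and rollouts (Theorem 2).
3. **The optimal rate.** For online algorithms that follow both rules, the optimal worst-case expected number of actions per expanded state is $(1+o(1))K\ln(b/K)$. This holds for polynomially many states and $\ln^2b\le K\le b^{0.99}$, and in a wider range given in Theorem 6.
4. **CG-iLAO\* itself.** With greedy expansions and sufficiently small $\epsilon$, its number of expansions is not bounded by any function of iLAO\*'s (Theorem 7).

The main difficulty in the upper bound is feedback. Choosing at random among nearly greedy actions would help if values changed independently of the choices. However, the search explores exactly where the chosen actions lead, so those are the actions most likely to turn out badly. We design the algorithm so that its choices influence its values only through the order of expansions, and then control all orders at once.

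The paper is organised as follows:

- Section 2 defines SSPs and the classes of algorithms.
- Section 3 proves the lower bounds.
- Section 4 presents our algorithm R-iLAO\* and proves the matching upper bound.
- Section 5 examines CG-iLAO\*.
- Section 6 discusses related work.
- Sections 7 and 8 give the conclusion and future work.

## 2 Background

An SSP has a finite state set $S$, an initial non-goal state $s_0$, goal states, applicable actions $A(s)$, transition probabilities $P(s'|s,a)$ and costs $C(s,a)>0$. A policy is *proper* if it reaches a goal with probability 1. We assume that a proper policy exists from every state, so the optimal cost-to-go $V^*$ is finite.

Each state has at most $b$ actions and each action has at most $d$ outcomes. When we count actions, we count state-action pairs. For a value function $V:S\to\mathbb R_{\ge0}$, let
$$Q_V(s,a)=C(s,a)+\sum_{s'}P(s'|s,a)V(s').$$
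We call $V$ *monotonic* if it is zero on goals and $V(s)\le Q_V(s,a)$ for all non-goal $s$ and all $a\in A(s)$. Summing these inequalities along an optimal policy gives $V\le V^*$.

**Assumption 1.** The heuristic $h$ is monotonic. Its *error* is $\max_s\,(V^*(s)-h(s))$.

**Search algorithms.** An algorithm maintains a set $Y$ of expanded non-goal states. Expanding $s$ reveals all its actions, with their costs, outcome distributions and successors' heuristic values. The algorithm must then insert at least one of these actions, and may insert others at any time. We write $\widehat A$ for the set of all actions ever inserted, and call the final ratio $|\widehat A|/|Y|$ the *load*.

A *candidate policy* $\pi$ assigns an inserted action to each state in $Y$. Its *envelope* consists of the states reachable from $s_0$ under $\pi$, where a run stops on leaving $Y$. Its *fringe* consists of the unexpanded non-goal states in the envelope. Each iteration chooses a candidate and expands some states. The algorithm ends by returning a candidate with empty fringe.

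An *online* algorithm uses only revealed information and random bits. A *clairvoyant* algorithm knows the whole SSP. Neither has a limit on computation.

Let $V_Y$ be the optimal value function when all actions of states in $Y$ are available and each state outside $Y$ is terminal with cost $h$. Let $V_Y^\pi$ be the value of $\pi$ in this problem. Then $V_Y$ is monotonic and $h\le V_Y\le V^*$.

**Definition 1 ($\epsilon$-greedy).** An algorithm is *$\epsilon$-greedy* if it expands only fringe states of its candidates, and every candidate $\pi$, including the last, satisfies the following. There is a monotonic $V$, equal to $h$ outside $Y$, such that
$$Q_V(s,\pi(s))\le V(s)+\epsilon\quad\text{for all expanded } s \text{ in the envelope of }\pi .$$

In linear programming terms, $V$ is feasible and the constraints used by $\pi$ have slack at most $\epsilon$. The case $\epsilon=0$ is exact best-first search, as in LAO\* with exact re-solving.

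**Definition 2 (Sweeping).** An algorithm is *sweeping* if each iteration expands exactly the fringe of its candidate. It is *sweeping with rollouts* if each iteration expands the whole fringe, and possibly further states that all lie in the envelope of one extension of the candidate.

Some restriction of this kind is necessary for a lower bound. An unrestricted algorithm could expand everything with arbitrary actions and then insert an optimal policy, for a load of at most 2.

**Lemma 1.** Let $\pi$ be a candidate of an $\epsilon$-greedy algorithm, with $V$ as in Definition 1. Then $V\le V_Y$. If $s$ is in the envelope and $\pi$ leaves $Y$ within $t$ steps from $s$, then $V_Y^\pi(s)\le V_Y(s)+t\epsilon$.

*Proof.* Summing the monotonicity inequalities along an optimal policy for $V_Y$ gives $V\le V_Y$. Summing the inequalities of Definition 1 along $\pi$ gives $V^\pi_Y(s)\le V(s)+t\epsilon$. ∎

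**Excess.** The *excess* of an action is $e(s,a)=Q_h(s,a)-h(s)$. By telescoping, $V^\pi_Y(s)-h(s)$ is the expected total excess that $\pi$ collects before leaving $Y$.

We specify acyclic examples by their transitions and non-negative excesses. Take any $h$ that is zero at the goal and falls by at least 1 along every transition, and set
$$C(s,a)=e(s,a)+h(s)-\sum_{s'}P(s'|s,a)h(s').$$
All costs are then at least 1, and $h$ is monotonic.

**Two probability facts.** Write $H_r=\sum_{i=1}^r1/i$, with $H_0=0$.

- In a uniformly random ordering of $a_1,\dots,a_r$, the events "$a_i$ precedes all of $a_1,\dots,a_{i-1}$" are independent and have probabilities $1/i$ (Rényi, 1962).
- If $R$ is a sum of independent Bernoulli variables and $\mathbb E R=M$, Bernstein's inequality gives $\Pr[R>M+\sqrt{2Mt}+t]\le e^{-t}$ for $t>0$.

## 3 Lower Bounds

### 3.1 Greedy Algorithms

On a deterministic problem, load 2 is achievable by an algorithm that is online, sweeping and 0-greedy. It runs A\*, takes the path to the next expanded state as its candidate, and inserts the edges of these paths as well as one action per expansion. A single probabilistic action destroys this guarantee.

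**Theorem 1.** Let $b\ge2$, $\epsilon\ge0$ and $\theta>4\epsilon$. There is an acyclic SSP with $2b+2$ non-goal states, $b^2+2b+2$ actions, at most $b$ actions per state, one probabilistic action, and a monotonic heuristic of error $(b+4)\theta$, on which every $\epsilon$-greedy algorithm inserts every action. This includes clairvoyant algorithms.

*Proof.* The actions are as follows, for $1\le i,j\le b$.

| State | Action | Outcome | Excess |
|---|---|---|---|
| $s_0$ | choose | $z$ | $0$ |
| $s_0$ | spread | goal with probability $\frac12$, each $u_i$ with probability $\frac1{2b}$ | $\theta$ |
| $z$ | $i$ | $u_i$ | $0$ |
| $u_i$ | $j$ | $x_j$ | $(3+j)\theta$ |
| $x_j$ | finish | goal | $b\theta$ |

The largest heuristic error is $(b+4)\theta$, attained at $z$ and the $u_i$. Every run has at most four steps. By Lemma 1, from every state of its envelope, a candidate costs less than $V_Y+\theta$.

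Suppose first that $s_0$ is expanded and some $u_i$ is not. The optimal excess from $s_0$ is then 0. So the candidate uses *choose* and, once $z$ is expanded, moves to an unexpanded $u_i$. Hence all the $u_i$ are expanded, each through its own action at $z$, before any $x_j$ is.

Now suppose that all the $u_i$ and exactly $x_1,\dots,x_{j-1}$ are expanded, where $j\le b$. At each $u_i$, action $j$ has total excess $(3+j)\theta$ and every other action has at least $(4+j)\theta$. At $s_0$, *choose* gives at least $(3+j)\theta$, whereas *spread* can achieve
$$\Big(1+\frac{3+j}{2}\Big)\theta\le(2+j)\theta .$$
The candidate must therefore use *spread*, and action $j$ at every $u_i$. Its only fringe state is $x_j$, which is expanded next. Induction on $j$ shows that every action is inserted. ∎

For $\epsilon=0$, the number $\theta$ can be arbitrarily small. So the guarantee for a perfect heuristic does not extend to almost perfect heuristics under exact best-first search.

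### 3.2 Sweeping Algorithms

CG-iLAO\* need not be $\epsilon$-greedy, since it can expand states while some constraints are violated. The next bound allows arbitrary candidates and restricts only how the algorithm stops. Call an algorithm *$\tau$-certifying* if it stops only when $V_Y(s_0)\ge V^*(s_0)-\tau$.

**Theorem 2.** Let $b\ge4$ and $\theta>\tau\ge0$. There is an acyclic SSP with at most $b$ actions per state and a monotonic heuristic of error $6\theta$ on which:

- iLAO\* inserts $b^2+3b+2$ actions;
- every $\tau$-certifying algorithm that is sweeping with rollouts, even a clairvoyant one, inserts at least $b^2-3b$ actions.

*Proof.* Use the following SSP, with $1\le i,j\le b$.

| State | Action | Outcome | Excess |
|---|---|---|---|
| $s_0$ | stop | goal | $2\theta$ |
| $s_0$ | go | $z$ with probability $\frac12$, each $u_i$ with probability $\frac1{2b}$ | $0$ |
| $z$ | $j$ | $y_j$ | $0$ |
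| $y_j$ | finish | goal | $6\theta$ |
| $u_i$ | $j$ | $x_j$ | $j\theta/b$ |
| $x_j$ | continue | $w$ | $\theta$ |
| $w$ | scatter | uniform over $b^2$ leaves | $0$ |
| leaf | finish | goal | $0$ |

iLAO\* runs as follows.

- *Iter. 1.* It expands $s_0$ and selects *go*.
- *Iter. 2.* It expands $z$ and all the $u_i$. Each $u_i$ selects action 1.
- *Iter. $2+j$, for $1\le j\le b$.* It expands $x_j$ and one of the $y$ states. If $j<b$, the backups move each $u_i$ to action $j+1$ and move $z$ to an unexpanded $y$. The excess of *go* stays at most $\theta/2$. If $j=b$, that excess exceeds $3\theta$, so $s_0$ switches to *stop* and nothing more is expanded.

It never expands $w$, and it inserts $b^2+3b+2$ actions.

Now consider any algorithm as in the statement. We have $V^*(s_0)-h(s_0)=2\theta$. While some $y_j$ is unexpanded, $V_Y(s_0)-h(s_0)\le(\theta+\theta/b)/2\le\theta$. So all the $y_j$ must be expanded. A policy reaches at most one of them, so this takes $b$ separate iterations.

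After the first of these iterations, $s_0$ is expanded. In all the others the candidate uses *go*. All the $u_i$ are therefore expanded after the second. In each of the remaining $b-2$ iterations, the candidate moves every $u_i$ to some $x_j$.

If such an $x_j$ is already expanded, the candidate reaches $w$. If that happens in two iterations, all $b^2$ leaves are expanded and their actions inserted, which proves the bound. Otherwise there are at least $b-3$ iterations in which every $u_i$ moves to an unexpanded $x_j$. That state is expanded in the same iteration, so each $u_i$ uses at least $b-3$ distinct actions. ∎

The theorem applies to CG-iLAO\* with $\tau=10\epsilon$, when its change threshold $\eta$ is 0 as in its authors' proofs.

- On this SSP, its one-step and rollout expansions satisfy Definition 2, provided trials may last five steps.
- Since $V\ge h$ throughout, a state has no violated constraint when it is expanded. Later violations are tracked, so none exceeds $\epsilon$ at termination.
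- Runs have at most five steps and the final residual is at most $\epsilon$. Hence $V^*(s_0)\le V(s_0)+5\epsilon\le V_Y(s_0)+10\epsilon$.

### 3.3 Online Algorithms

For $\epsilon>0$, Theorem 1 gives a load of order $\min(K,b)$. An online algorithm loses a further logarithmic factor, because it cannot tell which of several tied actions will last longest.

Fix $\epsilon>0$, $p\in(0,1)$ and integers $k,r\ge1$. Set
$$T=1+\Big\lceil\frac{\ln(r/p)}p\Big\rceil,\qquad \theta=(1+p)\epsilon,\qquad \Delta=k\theta+T\epsilon,\qquad m=\Big\lceil\frac{1+krT}{p}\Big\rceil .$$
We construct a random SSP.

- The only action of $s_0$ has excess 0 and leads uniformly to $u_1,\dots,u_m$.
- There are $k$ *groups*, numbered $0,\dots,k-1$, each containing $r$ *chains*. Every $u_i$ has one action leading to the first state of each chain. This action has excess $q\theta$ if the chain is in group $q$.
- A chain is a deterministic path whose states have one action each. The last action leads to the goal and has excess $\Delta$. The others have excess 0.
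- Chain lengths are independent. A state at position $j<T$ is the last in its chain with probability $p$, and a state at position $T$ is always the last.
- The heuristic is $T+2$ at $s_0$, $T+1$ at each $u_i$, and $T+1-j$ at position $j$ of a chain.

The heuristic has error $\Delta$ and reveals nothing about the lengths. A sweeping algorithm expands $s_0$ and then all the $u_i$, which stay in the envelope from then on. Call a chain *open* if it has an unexpanded state, and *finished* otherwise. The *current group* is the lowest one with an open chain.

**Lemma 2.** After those two iterations, and while any chain is open, every candidate of a sweeping $\epsilon$-greedy algorithm moves each $u_i$ into an open chain of the current group.

*Proof.* Let $q$ be the current group. By induction, no state in a higher group is expanded. Lemma 1 gives $V(u_i)\le V_Y(u_i)\le h(u_i)+q\theta$. An action into a higher group has $Q_V\ge h(u_i)+(q+1)\theta>V(u_i)+\epsilon$, so it cannot be used. If $u_i$ moved into a finished chain, Lemma 1 would give $\Delta\le q\theta+(T+1)\epsilon$. This is false because $q\le k-1$ and $\theta>\epsilon$. ∎

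**Lemma 3.** If $B$ is binomial with $i$ trials and success probability $1-p$, then $H_i-\mathbb E H_B\le p/(1-p)$.

*Proof.* Use $H_j=\int_0^1\frac{1-x^j}{1-x}\,dx$ and $\mathbb E x^B=(p+(1-p)x)^i$. The substitution $y=p+(1-p)x$ gives $\mathbb EH_B=\int_p^1\frac{1-y^i}{1-y}\,dy$. The difference is therefore $\int_0^p\frac{1-y^i}{1-y}\,dy\le p/(1-p)$. ∎

**Theorem 3.** For every online sweeping $\epsilon$-greedy algorithm, possibly randomised, some SSP in this family forces an expected load of at least $(1-p)^3kH_r$. The SSP is acyclic and has one probabilistic action, at most $kr$ actions per state, $O(krT/p)$ states, and a monotonic heuristic of error $((1+p)k+T)\epsilon$.

*Proof.* By Lemma 2, the algorithm cannot stop until every chain is finished. Fix a state $u_i$ and a group $q$. Call an iteration after the second *ordinary* if group $q$ is current and none of its chains has yet revealed a state at position $T$. Let $I$ be the number of ordinary iterations.

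Condition on the history and candidate of an ordinary iteration. Each chain that the candidate reaches advances by one state, and finishes independently with probability $p$. Let $\Phi=H_j$, where $j$ is the number of open chains in group $q$. Its expected decrease is largest when all open chains advance, so by Lemma 3 it is at most $p/(1-p)$.

With probability at least $1-r(1-p)^{T-1}\ge1-p$, every chain of the group is shorter than $T$. In that case the ordinary iterations reduce $\Phi$ from $H_r$ to 0. Hence
$$(1-p)H_r\le\frac{p}{1-p}\,\mathbb E I .$$

In each ordinary iteration, the chain chosen at $u_i$ finishes with probability $p$. A chain finishes only once, so these events correspond to distinct inserted actions. Thus $u_i$ receives at least $p\,\mathbb EI\ge(1-p)^2H_r$ actions into group $q$ in expectation.

Summing over groups and states gives $\mathbb E|\widehat A|\ge(1-p)^2mkH_r$. Also $|Y|\le m+1+krT\le(1+p)m$. So the load averaged over the random SSP is at least $(1-p)^3kH_r$, and some fixed SSP attains this average. ∎

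## 4 R-iLAO\*

We now give an algorithm that matches Theorem 3. It raises values in steps of exactly $\epsilon>0$. Call an action $a$ *tight* at $s$ if $Q_V(s,a)<V(s)+\epsilon$. Each expanded state works through a random list of its actions and keeps the first tight one for as long as it stays tight. A few randomly chosen *favourites* head every list, so that successive lists tend to reuse actions.

```
Algorithm 1: R-iLAO*(SSP, h, ε)
  V ← h;  Y ← ∅;  π ← the empty policy
  while π has a non-empty fringe:
      F ← the fringe of π
      for each s in F:
          Y ← Y ∪ {s};  New-List(s);  Settle()
  return π

New-List(s)
  mark a uniformly random action in A(s) as a favourite (marks are permanent)
  list(s) ← the favourites of s, then its other actions
            in a fresh uniformly random order

Settle()
  loop:
      for each s in Y:
          drop actions from the front of list(s)
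              until it is empty or begins with a tight action
          if list(s) is non-empty:
              π(s) ← its first action;  insert π(s)
      if no list is empty: return
      s ← the earliest-expanded state with an empty list
      V(s) ← V(s) + ε;  New-List(s)
```

Throughout this section, the heuristic has error at most $K\epsilon$ and $k=\lfloor K\rfloor+1$. The algorithm does not need to know $K$, and the SSP may have cycles.

### 4.1 Properties of R-iLAO\* and Proof of Correctness

**Lemma 4.** The following hold throughout a run.

1. The list of an expanded state contains all its tight actions.
2. $V$ is monotonic, and each state receives at most $k$ lists.
3. For a given SSP and heuristic, the sequence of value functions is determined by the order in which states are expanded.

*Proof.* While one list of $s$ is in use, $V(s)$ is fixed and all Q-values are non-decreasing. A dropped action therefore stays non-tight, which proves (1).

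After the scan in Settle, a list is thus empty exactly when its state has no tight action. So $V(s)$ is raised only if $Q_V(s,a)\ge V(s)+\epsilon$ for every $a$, and this preserves monotonicity. Hence $h\le V\le V^*$, and each state is raised at most $\lfloor K\rfloor$ times. This proves (2).

Finally, Settle always raises the earliest-expanded state with no tight action. This rule depends only on $V$ and the expansion order, which proves (3). ∎

In particular, an action that is never inserted is evaluated at most once per list, and so at most $k$ times.

**Theorem 4.** R-iLAO\* terminates, and is online, sweeping and $\epsilon$-greedy. If $\epsilon$ is less than the smallest action cost $c_{\min}$, it returns a proper policy of cost at most $V^*(s_0)/(1-\epsilon/c_{\min})$.

*Proof.* There are finitely many expansions, and by Lemma 4 finitely many raises. When Settle returns, every selected action is tight, and $V$ is monotonic and equals $h$ outside $Y$. This gives the first sentence.

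At each non-goal state of the final envelope,
$$(1-\epsilon/c_{\min})\,C(s,\pi(s))\le C(s,\pi(s))-\epsilon\le V(s)-\sum_{s'}P(s'|s,\pi(s))V(s').$$
Sum over the first $t$ steps from $s_0$ and use $V\ge0$. The expected cost of those steps is at most $V(s_0)/(1-\epsilon/c_{\min})$ for every $t$, and $V(s_0)\le V^*(s_0)$. Costs are at least $c_{\min}$, so the expected number of steps is finite and $\pi$ is proper. ∎

### 4.2 Size of the Partial SSP

Draw all random choices in advance. For each non-goal state $s$ and each $\ell\le k$, these are the $\ell$-th favourite and a permutation of $A(s)$ that orders the non-favourites in the $\ell$-th list.

For a fixed sequence $\sigma$ of distinct non-goal states, the *replay* of $\sigma$ expands those states in order, calling New-List and Settle each time and ignoring the fringe. An actual run coincides with the replay of its own expansion order.

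For $L\ge1$, define
$$\mu(L)=k\ln\frac{67Lb}{k},\qquad U(L)=\mu(L)+\sqrt{2L\,\mu(L)}+L .$$

**Lemma 5.** Suppose $k\le b$. For any fixed $\sigma$ of length $n$ and any $L\ge1$, the replay of $\sigma$ inserts at most $nU(L)$ actions with probability at least $1-2e^{-nL}$.

*Proof.* By Lemma 4(3), the values in this replay are not random. While the $\ell$-th list of $s$ is in use, the tight actions of $s$ form a fixed decreasing sequence of sets. Number the actions $a_1,a_2,\dots$ so that each of these sets is a prefix. The numbering depends on $s$ and $\ell$, and is arbitrary if that list is never drawn. Let $J_{s,\ell}$ be the length of the longest prefix that contains none of the first $\ell$ favourites drawn at $s$.

*Reduction to records.* Suppose that this list selects a non-favourite $a_i$ when the tight set is $\{a_1,\dots,a_j\}$. Then no favourite is tight, so $i\le j\le J_{s,\ell}$. Moreover, $a_i$ precedes $a_1,\dots,a_{i-1}$ in the list's permutation.

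Let $R$ count the triples $(s,\ell,i)$ with $s$ in $\sigma$, $\ell\le k$ and $i\le J_{s,\ell}$ for which this precedence holds. There are at most $nk$ favourites, so
$$|\widehat A|\le nk+R .$$
Conditioned on the favourites, $R$ is a sum of independent Bernoulli variables, with expectation $M=\sum_{s,\ell}H_{J_{s,\ell}}$.

*Bounding $M$.* For integers $j\ge0$ we have $\Pr[J_{s,\ell}\ge j]\le e^{-j\ell/b}$. So $W_{s,\ell}=\ell J_{s,\ell}/b$ satisfies $\Pr[W_{s,\ell}\ge w]\le e^{-w}$ for all $w\ge0$, and hence $\mathbb E e^{W_{s,\ell}/2}\le2$.

The variables belonging to one state are dependent, but convexity still gives
$$\mathbb E\exp\Big(\frac1{2k}\sum_{\ell=1}^kW_{s,\ell}\Big)\le2 .$$
Different states are independent. If $\overline W$ is the average of all $nk$ variables, Markov's inequality therefore gives
$$\Pr[\overline W>4L]\le2^ne^{-2nL}\le e^{-nL}.$$

Since $H_j\le\ln(1+2j)$ and $\ell\le b$,
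$$H_{J_{s,\ell}}\le\ln(b/\ell)+\ln(1+2W_{s,\ell}).$$
Suppose $\overline W\le4L$. Using $k!\ge(k/e)^k$ and concavity of the logarithm,
$$nk+M\le nk\Big(1+\ln\frac{eb}k+\ln(1+8L)\Big)\le n\mu(L),$$
where the last step uses $1+8L\le9L$ and $9e^2<67$.

*Bounding $R$.* Condition on any favourites with $\overline W\le4L$. Bernstein's inequality gives $R\le M+\sqrt{2MnL}+nL$, except with probability $e^{-nL}$. Together with the previous bound, this gives $nk+R\le nU(L)$. ∎

**Theorem 5.** Consider any SSP with a monotonic heuristic of error at most $K\epsilon$, where $k=\lfloor K\rfloor+1\le b$. Let $\gamma\in(0,1)$. With probability at least $1-\gamma$, the load of R-iLAO\* is at most
$$U(L)=O\Big(k\ln\frac{2Lb}{k}+L\Big),\qquad L=\ln\frac{4nbd}{\gamma},$$
where $n$ is the number of states that it expands.

*Proof.* An expansion order starts with $s_0$, and each later state is a successor of an earlier one. There are at most $(nbd)^n$ such sequences of length $n$. Apply Lemma 5 to all of them, for every $n$, with the corresponding $L$. The probability that any replay exceeds its bound is at most
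$$\sum_{n\ge1}2(nbd)^n\Big(\frac{\gamma}{4nbd}\Big)^n\le\gamma .$$
The actual run is one of these replays. ∎

This is a bound per expanded state, and so it also bounds $|\widehat A|/|S|$. It does not compare the number of expanded states with iLAO\*'s. Theorem 2 rules out a general constant-factor saving relative to iLAO\* for sweeping algorithms that certify their answer.

### 4.3 The Optimal Load

Fix $\epsilon>0$. Consider SSPs with at most $N$ states, at most $b$ actions per state, and a monotonic heuristic of error at most $K\epsilon$. Let $\Lambda(K,b,N)$ be the infimum, over online sweeping $\epsilon$-greedy algorithms, of the worst-case expected load on these SSPs.

**Theorem 6.** Let $b\to\infty$ with $N\ge b^2$, $K/\ln N\to\infty$ and $\ln(b/K)/\ln\ln N\to\infty$. Then
$$\Lambda(K,b,N)=(1+o(1))\,K\ln(b/K).$$
In particular, this holds when $N=b^c$ for a constant $c\ge2$ and $\ln^2b\le K\le b^{0.99}$.

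*Proof.* For the upper bound, use Theorem 5 with $\gamma=1/b$. The load never exceeds $b$, so the failure event adds at most 1 to its expectation. Since $n,d\le N$, we have $L\le L_0:=\ln(4N^2b^2)=O(\ln N)$. The hypotheses give $\mu(L_0)=(1+o(1))K\ln(b/K)$ and $L_0=o(\mu(L_0))$. So $U(L_0)+1$ has the claimed value.

For the lower bound, fix $p\in(0,1)$ and let $T_0=2+\ln(b/p)/p$, which is $o(K)$. Apply Theorem 3 with
$$k=\Big\lfloor\frac{K-T_0}{1+p}\Big\rfloor,\qquad r=\lfloor b/k\rfloor .$$
Then $T\le T_0$, so the heuristic error is at most $K\epsilon$. There are $O(b\ln b)$ states, which is at most $N$ for large $b$. Finally, $H_r\ge\ln(r+1)\ge\ln(b/K)$. Hence
$$\Lambda(K,b,N)\ge(1-o(1))\,\frac{(1-p)^3}{1+p}\,K\ln(b/K).$$
Letting $p\to0$ completes the proof. ∎

## 5 The Worst Case of CG-iLAO\*

R-iLAO\* keeps $V\le V^*$. CG-iLAO\* allows temporary overestimates, and we now show that these can be arbitrarily expensive. An iteration of CG-iLAO\* (Schmalz and Trevizan, 2026, Algorithm 2) has three steps.

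1. It expands the fringe, inserting one greedy action per state or all tied greedy actions.
2. It backs up the envelope in post-order, using inserted actions only. It repeats this while the policy has no fringe, the policy is unchanged and the residual exceeds $\epsilon$. If $V(s)$ rises by more than $\eta$, the uninserted actions of $s$ join a set $\Gamma$. If it falls by more than $\eta$, the actions leading to $s$ do.
3. It makes one pass over $\Gamma$. If $V(s)>Q_V(s,a)+\epsilon$, it inserts and selects $a$, sets $V(s)\leftarrow Q_V(s,a)$, and queues the actions leading to $s$ for the next iteration.

**Theorem 7.** For every integer $D\ge1$ there is an SSP with $2^{D+1}+2$ non-goal states, $b=d=2$, and a monotonic heuristic of error 5 that is exact at all but three states, such that the following holds. If $0<\epsilon<2/(D+1)$ and $0\le\eta\le\epsilon$, then iLAO\* expands three states, while CG-iLAO\* with either greedy expansion expands every non-goal state and inserts every action.

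*Proof.* Let $m=2(D+1)$. The SSP contains a complete binary tree of depth $D$. Each tree state has one action of cost 1, which leads to a uniformly random child, or from a leaf to the goal. The heuristic is exact on the tree. The other states are as follows.

| State | $h$ | Action | Cost | Outcome |
|---|---|---|---|---|
| $s_0$ | $m$ | main | $1$ | $y$ |
| | | side | $m+1-D$ | root of the tree |
| $y$ | $m-1$ | retry | $1$ | goal with probability $1/m$, otherwise $y$ |
| | | detour | $1$ | $x$ |
| $x$ | $m-2$ | finish | $m+3$ | goal |

Here $V^*(y)=m$ and $V^*(s_0)=m+1$, and the Q-value of *side* is always $m+2$. Since iLAO\* keeps $V\le V^*$, it never selects *side* and expands only $s_0$, $y$ and $x$. CG-iLAO\* runs as follows.

- *Iter. 1.* It expands $s_0$ with *main*.
- *Iter. 2.* It expands $y$ with *detour*, whose Q-value $m-1$ is below the Q-value $m-1+1/m$ of *retry*.
- *Iter. 3.* It expands $x$. The backups give $V(y)=m+4$ and $V(s_0)=m+5$. The constraints of *retry* and *side* are violated by $4/m$ and 3, so both actions are inserted. Now $V(y)=m+4(1-1/m)$, and $s_0$ selects *side*.

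While *side* is selected, $y$ is outside the envelope. Its value changes only in step 3, at most once per iteration, and each change multiplies $V(y)-m$ by $1-1/m$. Up to the end of iteration $D+3$, therefore,
$$V(y)\ge m+4(1-1/m)^{D+1}\ge m+2 .$$
So *main* has Q-value at least $m+3$, and *side* stays selected. Iteration $4+j$ expands all tree states at depth $j$, for $j=0,\dots,D$. ∎

**Remark on termination.** Step 2 also needs a condition that the published termination theorem omits. Let $s_0$ have a self-loop of cost 1 and an action of cost 2 to the goal, with $h=0$ and $\epsilon<1$. Only the loop is inserted. The fringe is then empty, the policy never changes and the residual is always 1, so step 3 is never reached. This example disappears if a give-up action is always kept in the partial SSP. Theorem 7 does not rely on it.

## 6 Related Work

### 6.1 Partial Expansion

PEA\* (Yoshizumi et al., 2000) avoids storing surplus nodes in deterministic search. Enhanced PEA\* also avoids generating them (Goldenberg et al., 2014), and some of its variants are optimal in the nodes they generate (Goldenberg et al., 2013). Theorem 1 shows that the resulting economy in actions does not survive probabilistic outcomes under best-first search.

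Helmert and Röger (2008) show that A\* can expand many states with an almost perfect heuristic. We count actions per expanded state, which is at most 2 in their setting.

### 6.2 Constraint Generation

The closest work is that of Schmalz and Trevizan (2024, 2026), which supplies the framework and the perfect-heuristic guarantee. We know of no earlier non-trivial worst-case bound on the number of inserted actions for imperfect heuristics.

Grześ and Hoey (2011) reduce the cost of backups by updating only the currently best actions. Papadimitriou and Peng (2023) use monotone, lazy value updates to bound update time when actions are added to an MDP.

For a fixed linear program with $n$ variables, Clarkson (1995) works with subproblems of $O(n^2)$ constraints. That bound gives no saving when $b\le n$, and it does not address variables generated during the search.

### 6.3 Online and Dynamic Algorithms

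Several of our ingredients are established techniques.

- Raising labels in steps while scanning an edge list comes from Even and Shiloach (1981), and is also used in cost scaling (Goldberg and Tarjan, 1990).
- Harmonic bounds for choosing at random among disappearing options occur in task systems (Borodin et al., 1992) and paging (Fiat et al., 1991).
- A union bound over possible histories is a known way to handle adaptivity (Ben-Eliezer et al., 2020).

The nearest dynamic problem is that of Bhattacharya et al. (2022), who reassign jobs as an adaptive adversary deletes machines. Their resampling method has polylogarithmic amortised recourse. In our problem, discarded actions can become useful again and only distinct actions are counted. The favourites exploit this, which replaces $\ln b$ by $\ln(b/K)$ in the leading term.

## 7 Conclusion

We have bounded how many actions iLAO\*-style search can be guaranteed to ignore with a monotonic heuristic. The relevant measure of heuristic quality is the ratio $K$ of its error to the search tolerance. When $K$ is a sufficiently large multiple of $b$, an $\epsilon$-greedy algorithm may need every action. In the range of Theorem 6, the best online sweeping $\epsilon$-greedy algorithm needs asymptotically $K\ln(b/K)$ actions per expanded state, and R-iLAO\* attains this.

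These worst-case results are compatible with the savings that CG-iLAO\* achieves on benchmarks. They show that changing its separation oracle or its rollout policy cannot turn those savings into a general guarantee.

## 8 Future Work

Our upper bound contains a term logarithmic in the number of expanded states. We do not know whether it is necessary, and the optimal load for constant $K$ remains open. Our lower bounds do not cover algorithms that are neither $\epsilon$-greedy nor sweeping, such as trial-based methods that leave most values stale. Partial expansion may admit stronger guarantees there. We have not evaluated R-iLAO\* experimentally. Its bound suggests testing it on problems with many nearly tied actions and a coarse tolerance.
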